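# Bellman Quantile Tiling: The Exact Law of the Plug-in Approach in Discounted and Average-Reward RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning (RL) with a generative model, the empirical optimal value function $\widehat V^\star$ and the empirical kernel $\widehat P$ come from the same samples. Leave-one-out arguments, most recently Bellman residual bracketing, bound the effect of this dependence one row at a time. We determine the effect exactly. For every MDP and every sample size, the p-values of the errors $(\widehat P_{sa}-P_{sa})\widehat V^\star$, computed as though $\widehat V^\star$ were deterministic, are uniform and mutually independent. The proof tiles the unit cube and needs no auxiliary MDP.

Independence lets us replace the factor $\log(SA/\delta)$ in plug-in guarantees by the optimal value of the true MDP under i.i.d. shifted exponential rewards. For a given initial state, this yields a number of samples per state-action pair that is bounded uniformly in $S$, and we prove a matching lower bound. For the undiscounted plug-in approach, it moves the diameter into a lower-order term. Finally, we show that the same policy can overfit badly when it is evaluated on a second reward.

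## 1 Introduction

The plug-in approach estimates each row of the transition kernel from $n$ samples and solves the estimated MDP. Its analysis rests on the errors $(\widehat P_{sa}-P_{sa})\widehat V^\star$, whose two factors are dependent. Agarwal et al. (2020) decouple them by covering a curve of absorbing MDPs. Zurek and Chen (2026a) replace the cover by two endpoints. They obtain a Bernstein-type inequality for each row, with larger constants and a condition on $n$, and from it the minimax sample complexity.

These results are upper bounds on the price of the dependence. We ask what the price is. *How are the errors $(\widehat P_{sa}-P_{sa})\widehat V^\star$ jointly distributed, compared with the errors on a vector fixed in advance?*

Our first contribution is an exact answer. Rank each error within the distribution that a fresh empirical row would produce on the same vector $\widehat V^\star$. The $SA$ ranks are i.i.d. uniform. Hence every tail bound with a nonrandom threshold passes from fixed vectors to $\widehat V^\star$ unchanged, for every $n$. Failures in different rows are moreover dominated by independent events, which a row-by-row analysis does not show.

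Our second contribution uses this independence to go below $\log(SA/\delta)$. Let $H=(1-\gamma)^{-1}$, and let $G$ bound the expected discounted number of visits to any non-absorbing state. For an $\varepsilon$-optimal policy from a given initial state, we show that

$$n\asymp \frac{H^3}{\varepsilon^2}\Big(1+\min\Big\{G\log A,\ \log\Big(1+\frac{SAG}{H}\Big)\Big\}+\frac GH\log\frac1\delta\Big)$$

samples per pair are sufficient for the plug-in approach and necessary for any algorithm. For the average-reward plug-in approach, we improve the factor $D\varepsilon^{-2}$ to $\mathrm{sp}(h^\star)\varepsilon^{-2}+D\varepsilon^{-1}$, where $D$ is the diameter and $\mathrm{sp}(h^\star)\le D$ is the optimal bias span.

Our third contribution marks the limit of the phenomenon. The plug-in policy can memorize its samples, so that its empirical value under a second reward is wrong by a constant even when $n$ is of order $S/\log S$.

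## 2 Notation and Problem Setup

For a vector $x$, let $\mathrm{sp}(x)=\max_i x(i)-\min_i x(i)$. Inequalities and products of vectors are elementwise. We write $\mathrm{Var}_p[V]$ for the variance of $V$ under a distribution $p$, and $\mathrm{Var}_P[V]$ for the vector with entries $\mathrm{Var}_{P_{sa}}[V]$.

**MDPs.** An MDP $(\mathcal S,\mathcal A,P,r)$ has $S$ states, $A$ actions and rewards in $[0,1]$. Policies are stationary and may be randomized. A state is *absorbing* if every action returns to it with probability one.

**Discounted MDPs.** Fix $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. The functions $V^\pi,V^\star,Q^\star$ have their usual meanings. The normalized occupancy of $\pi$ from $s_0$ is
$$d^\pi_{s_0}(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_{s_0}(S_t=s,A_t=a).$$
A positive integer $G$ is a *visit bound* if $\sum_{t\ge0}\gamma^tP_\pi^t(s,s)\le G$ for every deterministic $\pi$ and non-absorbing $s$. Every MDP has visit bound $\lceil H\rceil$.

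**Average-Reward MDPs.** Let $\rho^\pi$ be the gain of $\pi$, $\rho^\star$ the optimal gain, and $h^\star=\lim_{\gamma\uparrow1}(V^\star_\gamma-\rho^\star/(1-\gamma))$ the optimal bias. A policy is *bias-optimal* if $\|V_\gamma^\star-V_\gamma^\pi\|_\infty\to0$ as $\gamma\uparrow1$. If $P$ is weakly communicating, the optimal gain is constant for every reward (Puterman, 1994). The diameter $\mathrm{diam}(P)$ is the maximum, over ordered pairs of states, of the minimal expected travel time. When it is finite, $P$ is weakly communicating and $\mathrm{sp}(h^\star)\le\mathrm{diam}(P)$ (Bartlett and Tewari, 2009).

### 2.1 Sampling Model

The reward is known. We draw $n\ge1$ samples from each $P_{sa}$, all independent, and let $\widehat P_{sa}$ be their empirical distribution. Hats denote quantities of the empirical MDP $(\mathcal S,\mathcal A,\widehat P,r)$.

For deterministic $V\in\mathbb R^S$ and $u\in(0,1]$, define
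$$F_{sa}(V,t)=\mathbb P\big((\widehat P_{sa}-P_{sa})V\le t\big),\qquad q_{sa}(V,u)=\min\{t:F_{sa}(V,t)\ge u\}.$$
These are deterministic functions. A random argument is substituted only after the probability has been computed. Writing $F_{sa}(V,t-)$ for the left limit, we have
$$q_{sa}(V,u)=t\iff F_{sa}(V,t-)<u\le F_{sa}(V,t).\tag{1}$$

Let $\xi_{sa}=(\widehat P_{sa}-P_{sa})\widehat V^\star$. Given the data, draw the *ranks*
$$U_{sa}\sim\mathrm{Unif}\big(F_{sa}(\widehat V^\star,\xi_{sa}-),\,F_{sa}(\widehat V^\star,\xi_{sa})\big]\tag{2}$$
independently across pairs. Thus $U_{sa}$ is the usual randomized p-value of $\xi_{sa}$, computed while ignoring that $\widehat V^\star$ depends on the data. The extra randomness only breaks ties.

## 3 Related Work

| Algorithm | Factor multiplying $H^3\varepsilon^{-2}$ | Initial states | Reference |
|---|---|---|---|
| Plug-in ($\varepsilon\le\sqrt H$) | $\log(SAH/\delta)$ | all | Agarwal et al. (2020) |
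| Perturbed plug-in | $\log(SAH/\varepsilon\delta)$ | all | Li et al. (2024) |
| Plug-in | $\log^3(SAH/\varepsilon\delta)$ | all | Zurek and Chen (2025) |
| Plug-in, and lower bound | $\log(SA/\delta)$ | all | Zurek and Chen (2026a) |
| **Plug-in, and lower bound** | $1+\min\{G\log A,\log(1+\frac{SAG}H)\}+\frac GH\log\frac1\delta$ | given | **Theorems 4 and 6** |

*Table 1: Samples per state-action pair for discounted MDPs, up to constants.*

**Discounted MDPs.** The closest work is Zurek and Chen (2026a). For $n\ge16\gamma H\log(4/\delta)$, they show that each row satisfies
$$|\xi_{sa}|\le\sqrt{32\,\mathrm{Var}_{P_{sa}}[\widehat V^\star]\log(4/\delta)/n}+4H\log(4/\delta)/(3n)$$
with probability $1-\delta$. Their key observation is that a scalar Bellman residual is monotone, and that observation is our starting point. Our error decomposition adapts their version of the total-variance argument (Sobel, 1982; Azar et al., 2013). Later model-free algorithms (Chen et al., 2026; Zurek and Chen, 2026b) use less memory but do not reduce the logarithmic factor. Guarantees at one state that do not depend on $S$ go back to sparse sampling (Kearns et al., 2002), which avoids the dependence by drawing new samples at every node of a lookahead tree.

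**Average-Reward MDPs.** Zurek and Chen (2025) analyze the direct plug-in approach with the empirical bias span in the leading term and with extra logarithmic factors. Zurek and Chen (2026a) prove the rate $\sqrt{D\log(SA/\delta)/n}$ through a second, diameter-based bracketing argument.

**Exact laws.** In one dimension, it is classical that the law of the root of a monotone estimating equation is given by tail probabilities at fixed parameters (Huber, 1964; Daniels, 1983). Our tiling lemma is a multivariate version of this fact. It is also a weighted analogue of the outmap and refined-index bijections for unique sink orientations (Szabó and Welzl, 2001; Gärtner et al., 2008). Campi and Garatti (2008) give an exact law of a similar spirit for sampled convex programs. We know of no earlier joint law of this kind for Bellman equations with cycles.

## 4 Main Results

### 4.1 The Exact Law

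**Theorem 1.** *For every MDP, every $\gamma\in(0,1)$ and every $n\ge1$, the ranks $(U_{sa})$ are independent and uniform on $(0,1]$. Moreover $\widehat Q^\star=\Psi(U)$, where $\Psi(u)$ is the unique solution $Q$ of*
$$Q(s,a)=r(s,a)+\gamma P_{sa}V+\gamma q_{sa}(V,u_{sa}),\qquad V=\max_aQ(\cdot,a).\tag{3}$$
*The map $\Psi$ is nondecreasing.*

The empirical kernel has $S^2A$ entries, but its solution is a monotone function of one independent scalar per row. No gap, mixing or large-sample assumption is involved.

The theorem does not say that $U$ is independent of $\widehat V^\star$, or that $\xi$ has mean zero. For example, take a reward-one state that stays put with probability $p\in(0,1)$ and otherwise moves to a zero-reward absorbing state. Then $\xi=(\widehat p-p)/(1-\gamma\widehat p)$, which has positive mean.

Define $W_{sa}=0$ if $s$ is absorbing, and otherwise
$$W_{sa}=\log\frac1{\min\{U_{sa},1-U_{sa}\}}.$$
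By Theorem 1, the variables $W_{sa}-\log2$ at non-absorbing states are i.i.d. standard exponentials.

**Corollary 2.**

1. *Suppose that $\mathbb P((\widehat P_{sa}-P_{sa})V>b_{sa}(V))\le\delta_{sa}$ for all deterministic $V$, where each $b_{sa}$ is a deterministic function. Then for every set $\mathcal Z$ of pairs,*
$$\mathbb P\big(\xi_{sa}>b_{sa}(\widehat V^\star)\text{ for all }(s,a)\in\mathcal Z\big)\le\prod_{(s,a)\in\mathcal Z}\delta_{sa}.$$
*The same holds for lower tails.*

2. *Almost surely, for all pairs,*
$$|\xi_{sa}|\le\sqrt{\frac{2\,\mathrm{Var}_{P_{sa}}[\widehat V^\star]\,W_{sa}}n}+\frac{\mathrm{sp}(\widehat V^\star)\,W_{sa}}{3n}.\tag{4}$$

3. *Any two nondecreasing functions of $\widehat Q^\star$ have nonnegative covariance. In particular, $\mathrm{Cov}(\widehat V^\star(s),\widehat V^\star(s'))\ge0$ for all $s,s'$.*

Inequality (4) has the constants of the fixed-vector Bernstein inequality. Neither the horizon nor the diameter appears in it.

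### 4.2 Discounted MDPs

Define
$$\Lambda(s)=\max_\pi\langle d^\pi_s,W\rangle .$$
This is the normalized optimal value of the *true* kernel under the independent random rewards $W$. It is the MDP analogue of a last-passage percolation time, and its law does not depend on $r$ or $n$.

**Theorem 3.** *Almost surely, for every state $s$ and every policy $\widehat\pi$,*
$$\max\big\{V^\star(s)-V^{\widehat\pi}(s),\ |\widehat V^\star(s)-V^\star(s)|\big\}\le6H\sqrt{\frac{\mathrm{sp}(\widehat V^\star)\Lambda(s)}n}+H\|\widehat V^\star-\widehat V^{\widehat\pi}\|_\infty .$$

With probability at least $1-\delta$, all states satisfy $\Lambda(s)\le\|W\|_\infty\le\log(2SA/\delta)$. The resulting bound can be computed from the data. Since $\mathrm{sp}(\widehat V^\star)\le H$, it also gives the guarantee of Zurek and Chen (2026a) for empirically optimal policies, with leading constant 6 in place of 37.

Bounding $\Lambda(s)$ by $\|W\|_\infty$ is tight only if a policy can reach one of the noisiest rows and stay there. The next theorem accounts for how many rows a policy can choose among, and how long it can stay in one.

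**Theorem 4.** *Let $G$ be a visit bound. Fix a state $s_0$ and $\delta\in(0,1)$, and let*
$$L=1+\min\Big\{G\log A,\ \log\Big(1+\frac{SAG}H\Big)\Big\}+\frac GH\log\frac1\delta.\tag{5}$$
*With probability at least $1-\delta$, every optimal policy $\widehat\pi$ of the empirical MDP satisfies*
$$\max\big\{V^\star(s_0)-V^{\widehat\pi}(s_0),\ |\widehat V^\star(s_0)-V^\star(s_0)|\big\}\le12\sqrt{H^3L/n}.$$

For an arbitrary MDP we may take $G=\lceil H\rceil$. Then $O(H^3\varepsilon^{-2}(H\log(2A)+\log(1/\delta)))$ samples per pair suffice, however large $S$ is.

If every transition into a non-absorbing state has probability at most $1/H$, we may take $G=2$. Then $O(H^3\varepsilon^{-2}\log(2A))$ samples per pair already give failure probability $e^{-H}$. Neither statement restricts the cycles of the MDP.

### 4.3 Average-Reward MDPs

**Theorem 5.** *Suppose $P$ is weakly communicating. There are i.i.d. uniform variables $U_{sa}$, defined jointly with the data, such that the following holds whenever $\widehat\rho^\star$ is constant. First,*
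$$(\widehat P_{sa}-P_{sa})\widehat h^\star=q_{sa}(\widehat h^\star,U_{sa})\quad\text{for all }s,a.$$
*Second, define $W$ from $U$ as above, and let $\Lambda_\infty$ be the optimal gain of $P$ under rewards $W$. For every $\widehat\pi$ that is bias-optimal in the empirical MDP, both $\|\rho^\star-\rho^{\widehat\pi}\|_\infty$ and $\|\widehat\rho^\star-\rho^\star\|_\infty$ are at most*
$$\min\left\{6\sqrt{\frac{\mathrm{sp}(\widehat h^\star)\Lambda_\infty}n},\ \ 8\sqrt{\frac{\mathrm{sp}(h^\star)\Lambda_\infty}n}+\frac{34\big(\mathrm{sp}(h^\star)+\mathrm{sp}(\widehat h^\star)\big)\Lambda_\infty}n\right\}.$$

Zurek and Chen (2026a, Section 9.1) prove that if $\mathrm{diam}(P)\le D$ and $n\ge2664D\log(4S^2/\delta)$, then $\mathrm{diam}(\widehat P)\le2D$ with probability at least $1-\delta$. Under these conditions, Theorem 5 bounds both errors, with probability at least $1-2\delta$, by
$$8\sqrt{\frac{\mathrm{sp}(h^\star)\log(2SA/\delta)}n}+\frac{102D\log(2SA/\delta)}n .$$
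For $\varepsilon\le1$, the unmodified average-reward plug-in approach therefore needs only $O((\mathrm{sp}(h^\star)\varepsilon^{-2}+D\varepsilon^{-1})\log(SA/\delta))$ samples per pair.

### 4.4 Lower Bounds

We first show that Theorem 4 is sharp in the sampling model of Section 2.1.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1/2$, $A\ge2$, $1\le G\le H$, $S\ge4H/G$, $0<\varepsilon\le H/1024$ and $0<\delta\le1/4$. There is a family of MDPs with $S$ states, $A$ actions, visit bound $G$, and a common reward and initial state $s_0$, such that the following holds. If an algorithm uses $n$ samples per pair and, on every member, returns $\pi$ with $V^\pi(s_0)\ge V^\star(s_0)-\varepsilon$ with probability at least $1-\delta$, then*
$$n\ge c\,H^3L/\varepsilon^2 .$$

This theorem does not cover adaptive or unequal allocations of samples. Also, Theorem 4 is consistent with the $\log(SA/\delta)$ lower bound of Zurek and Chen (2026a), which requires success from all states at once.

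Theorem 1 might suggest that the plug-in solution carries little information about the samples. The next result shows otherwise. A subscript $r'$ denotes evaluation under the reward $r'$.

**Theorem 7.** *For every $n\ge2$ there are an MDP with $\gamma=1/2$, $S=O(n\log n)$ and $A=O(S^3)$, a state $s_0$, and a second reward $r'$ with values in $\{0,1\}$, such that the following holds with probability at least $0.9$. Every optimal policy $\widehat\pi$ of $(\mathcal S,\mathcal A,\widehat P,r)$ satisfies*
$$\widehat V^{\widehat\pi}_{r'}(s_0)-V^{\widehat\pi}_{r'}(s_0)\ge1/3 .$$

For any fixed policy in this MDP, Hoeffding's inequality bounds the same error by $O(\sqrt{\log n/n})$ with high probability.

## 5 Proof Ideas

### 5.1 From Bracketing to Tiling

Bracketing conditions on all rows but one and traps the solution between two value functions that do not depend on the remaining row. Variances must then be carried from those endpoints to $\widehat V^\star$. That step costs constants and a condition on $n$.

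We instead consider every value that $\widehat Q^\star$ can take. For a candidate $Q$, the event $\widehat Q^\star=Q$ imposes one equation on each row, so its probability is a product. This product is the volume of the box of ranks assigned to $Q$ by (2).

Two candidates have disjoint boxes. In the coordinate where they differ most, their Bellman residuals are ordered the same way for every possible sample. The boxes therefore tile the unit cube, and summing over all candidates loses nothing.

### 5.2 From Ranks to Policies

The vector $\widehat V^\star$ is the optimal value function of the true kernel with reward $r+\gamma\xi$. All errors can thus be written as averages of $\xi$ under true occupancies. We keep these averages instead of passing to a maximum over rows. Cauchy–Schwarz and (4) then split the error into a total variance and an average of $W$. To bound the latter over all policies, we compare each policy with the uniformly random one and use the independence of $W$ along trajectories.

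## 6 Error Decomposition

This section is deterministic and treats both criteria together. Fix $s_0$ and a policy $\widehat\pi$. In the average-reward case, assume that $\rho^\star$ and $\widehat\rho^\star$ are constant, and regard them as scalars. We use the following notation.

| | $\gamma$ | $(\rho,v)$ | $(\widehat\rho,\widehat v)$ | $d^\pi$ |
|---|---|---|---|---|
| Discounted | $<1$ | $(0,V^\star)$ | $(0,\widehat V^\star)$ | $d^\pi_{s_0}$ |
| Average-reward | $1$ | $(\rho^\star,h^\star)$ | $(\widehat\rho^\star,\widehat h^\star)$ | Cesàro limit of the law of $(S_t,A_t)$ from $s_0$ |

Occupancies always refer to the true kernel. We view $f\in\mathbb R^S$ as a function of $(s,a)$ that ignores $a$, and write $\partial f=f-\gamma Pf$. Every $d^\pi$, and hence every mixture $d$ of them, satisfies
$$\langle d,\partial f\rangle=(1-\gamma)f(s_0).\tag{6}$$

Let $\xi=(\widehat P-P)\widehat v$. Define the true and empirical action gaps $g,\widehat g$ by
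$$\rho+\partial v=r+g,\qquad \widehat\rho+\partial\widehat v=r+\widehat g+\gamma\xi.\tag{7}$$
In the discounted case, $g=V^\star-Q^\star\ge0$ and $\widehat g=\widehat V^\star-\widehat Q^\star\ge0$. The average-reward gaps are the limits of these as $\gamma\uparrow1$, so they are also nonnegative.

The normalized optimal values $J=\rho+(1-\gamma)v(s_0)$ and $\widehat J=\widehat\rho+(1-\gamma)\widehat v(s_0)$ lie in $[0,1]$. By (6) and (7), every mixture $d$ satisfies
$$\langle d,r+g\rangle=J,\qquad\langle d,r+\widehat g+\gamma\xi\rangle=\widehat J.\tag{8}$$

Let $\widehat d=d^{\widehat\pi}$, and let $d^\star$ be the occupancy of a truly optimal policy. Then $\langle d^\star,g\rangle=0$, and $\langle\widehat d,g\rangle=J-\langle\widehat d,r\rangle$ is the normalized suboptimality of $\widehat\pi$. Set
$$\mathrm{err}=\max\{\langle\widehat d,g\rangle,\ |\widehat J-J|\}\le1,\qquad\omega=\langle\widehat d,\widehat g\rangle .$$

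**Lemma 8.** *If a distribution $d$ satisfies (6), then for every $f\in\mathbb R^S$,*
$$\gamma^2\langle d,\mathrm{Var}_P[f]\rangle\le\langle d,(f+\gamma Pf)\,\partial f\rangle.$$

*Proof.* Applying (6) to $f^2$ gives $\gamma^2\langle d,Pf^2\rangle\le\gamma\langle d,Pf^2\rangle\le\langle d,f^2\rangle$. Subtract $\langle d,(\gamma Pf)^2\rangle$ from both ends and factor. ∎

**Lemma 9.** *Suppose that $W\ge0$ satisfies (4) with $\widehat v$ in place of $\widehat V^\star$, and that $\langle\widehat d,W\rangle$ and $\langle d^\star,W\rangle$ are at most $n\lambda$. Then*
$$\mathrm{err}\le6\sqrt{\mathrm{sp}(\widehat v)\lambda}+\omega .$$
*If $\omega=0$, then also $\mathrm{err}\le8\sqrt{\mathrm{sp}(v)\lambda}+34M\lambda$, where $M=\mathrm{sp}(v)+\mathrm{sp}(\widehat v)$.*

*Proof.* Let $d=(\widehat d+d^\star)/2$, $x=\gamma\langle d,|\xi|\rangle$ and $y=\widehat g-g+\gamma\xi$. By (8), the average of $y$ under each of $\widehat d$, $d^\star$ and $d$ equals $\widehat J-J$. Thus
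$$\widehat J-J=\omega-\langle\widehat d,g\rangle+\gamma\langle\widehat d,\xi\rangle=\langle d^\star,\widehat g\rangle+\gamma\langle d^\star,\xi\rangle .$$
It follows that $-2x\le\widehat J-J\le2x+\omega$ and
$$\langle\widehat d,g\rangle+\langle d^\star,\widehat g\rangle\le2x+\omega.\tag{9}$$
Hence $\mathrm{err}\le2x+\omega$.

Define the seminorm $\sigma(f)=\gamma\langle d,\mathrm{Var}_P[f]\rangle^{1/2}$, which is invariant under constant shifts. By (4) and Cauchy–Schwarz,
$$x\le\sqrt{2\lambda}\,\sigma(\widehat v)+\mathrm{sp}(\widehat v)\lambda/3.\tag{10}$$

For the first claim, apply Lemma 8 to $f=\widehat v-\min\widehat v$. We have $0\le f+\gamma Pf\le2\,\mathrm{sp}(\widehat v)$. Since $\widehat\rho+(1-\gamma)\min\widehat v\ge0$, equation (7) gives $\partial f\le r+\widehat g+\gamma\max\{\xi,0\}$. This upper bound is nonnegative, and by (8) its $d$-average is at most $1+x$. Therefore $\sigma(\widehat v)^2\le2\,\mathrm{sp}(\widehat v)(1+x)$. With $t=\sqrt{\mathrm{sp}(\widehat v)\lambda}$, inequality (10) yields
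$$x\le2t\sqrt{1+x}+t^2/3\le2t+tx+t^2/3 .$$
If $t\le1/6$, this gives $x\le3t$. If $t>1/6$, then $\mathrm{err}\le1<6t$. The first claim follows in both cases.

Now suppose $\omega=0$. For $f=v-\min v$ we have $\partial f\le r+g$, so Lemma 8 and (8) give $\sigma(v)^2\le2\,\mathrm{sp}(v)$.

Next take $f=\widehat v-v-(\widehat v-v)(s_0)$. Then $|f+\gamma Pf|\le2M$, and (7) gives $\partial f=y-\langle d,y\rangle$. By (9), $\langle d,g+\widehat g\rangle\le x$. Hence $\langle d,|y|\rangle\le2x$ and $\langle d,|\partial f|\rangle\le4x$, so Lemma 8 gives $\sigma(\widehat v-v)^2\le8Mx$.

Using $\sigma(\widehat v)\le\sigma(v)+\sigma(\widehat v-v)$ in (10), we obtain
$$x\le2\sqrt{\mathrm{sp}(v)\lambda}+4\sqrt{M\lambda x}+\frac{M\lambda}3\le2\sqrt{\mathrm{sp}(v)\lambda}+\frac x2+\frac{25}3M\lambda .$$
Thus $\mathrm{err}\le2x\le8\sqrt{\mathrm{sp}(v)\lambda}+34M\lambda$. ∎

## 7 Concentration Inequalities

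### 7.1 The Tiling Lemma

**Lemma 10.** *Let $f_1,\dots,f_k:\mathbb R^k\to\mathbb R$ be independent random functions, each with finitely many realizations. Suppose every realization is $\gamma$-Lipschitz for $\|\cdot\|_\infty$, with $\gamma<1$. Let $X$ be the unique fixed point of $f=(f_1,\dots,f_k)$. For deterministic $x\in\mathbb R^k$, define*
$$I_i(x)=\big(\,\mathbb P(f_i(x)<x_i),\ \mathbb P(f_i(x)\le x_i)\,\big],\qquad B(x)=\prod_{i=1}^kI_i(x).$$
*Then $\mathbb P(X=x)=\mathrm{vol}\,B(x)$, and the boxes $B(x)$ are pairwise disjoint. Consequently, if $U$ is uniform on $B(X)$ given $f$, then $U$ is uniform on $(0,1]^k$.*

*Proof.* By uniqueness of the fixed point, $X=x$ exactly when $f_i(x)=x_i$ for all $i$. These $k$ events are independent, and the $i$-th has probability equal to the length of $I_i(x)$. This proves the volume formula.

Let $x\ne x'$, and choose $i$ with $|x_i-x_i'|=\|x-x'\|_\infty$. By symmetry, assume $x_i'>x_i$. Every realization satisfies
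$$f_i(x')-x_i'\le f_i(x)+\gamma(x_i'-x_i)-x_i'<f_i(x)-x_i .$$
So $f_i(x)\le x_i$ implies $f_i(x')<x_i'$. The right endpoint of $I_i(x)$ is therefore at most the left endpoint of $I_i(x')$, and the two boxes are disjoint.

The variable $X$ has finitely many possible values, and their boxes have total volume one. On each such box $B(x)$, disjointness shows that $U$ has density $\mathbb P(X=x)/\mathrm{vol}\,B(x)=1$. ∎

The lemma assumes neither linearity nor convexity. It therefore also covers unequal fixed sample sizes, Shapley operators of zero-sum games, entropy-regularized operators, and $(s,a)$-rectangular robust operators built row by row.

### 7.2 The Last-Passage Value

**Lemma 11.** *Under the assumptions of Theorem 4, $\Lambda(s_0)\le4L$ with probability at least $1-\delta$.*

*Proof.* Let $Z_{sa}=W_{sa}-\log2$ at non-absorbing states and $Z_{sa}=0$ elsewhere. By Theorem 1, whose proof uses only Lemma 10, the former are i.i.d. standard exponentials. The maximum defining $\Lambda(s_0)$ is attained by a deterministic policy. Thus $\Lambda(s_0)\le\log2+\max_\pi\langle d^\pi_{s_0},Z\rangle$, with $\pi$ deterministic. We prove one bound for each term of the minimum in (5). Only the smaller is used, so no union bound is needed.

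*The first term.* We adapt the first-moment argument for greedy lattice paths (Cox et al., 1993). Stop a trajectory from $s_0$ after $T$ state-action pairs, where $T$ is independent of it and $\mathbb P(T>t)=\gamma^t$. Let $N_{sa}$ count the visits to $(s,a)$. Write $\mathbb E^\pi$ for expectation over the stopped trajectory with $Z$ held fixed. Then $\mathbb E^\pi T=H$ and $\mathbb E^\pi N_{sa}=Hd^\pi_{s_0}(s,a)$.

Let $\pi$ be deterministic and $s$ non-absorbing. Given $N_{sa}\ge1$, the count $N_{sa}$ is geometric with some mean $\nu\le G$. Its truncation at $G$ has conditional mean $\nu(1-(1-1/\nu)^G)\ge(1-e^{-1})\nu\ge\frac58\nu$. Hence
$$\langle d^\pi_{s_0},Z\rangle\le\frac{16G}{5H}\,\mathbb E^\pi R,\qquad R:=\frac1{2G}\sum_{s,a}\min\{N_{sa},G\}Z_{sa}.\tag{11}$$

For $t\in[0,1/2]$ we have $\mathbb Ee^{tZ_{sa}}\le(1-t)^{-1}\le4^t$. For a fixed trajectory, independence then shows that the expectation of $e^R$ over $Z$ is at most $2^{T/G}$.

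Let $\pi_0$ choose actions uniformly, and let $Y=\mathbb E^{\pi_0}[e^R2^{-T/G}]$. This function of $Z$ has mean at most one, so $Y\le1/\delta$ with probability at least $1-\delta$.

A stopped trajectory is at most $A^T$ times as likely under $\pi$ as under $\pi_0$. By Jensen's inequality, simultaneously for all $\pi$,
$$\mathbb E^\pi R-H\log A-\frac HG\log2\le\log\mathbb E^\pi\big[e^R2^{-T/G}A^{-T}\big]\le\log Y .$$
With (11), this gives, with probability at least $1-\delta$,
$$\Lambda(s_0)\le\log2+\frac{16}5\Big(\log2+G\log A+\frac GH\log\frac1\delta\Big)\le4\Big(1+G\log A+\frac GH\log\frac1\delta\Big).$$

*The second term.* Let $\kappa=G/H$ and $t=\log(1+\kappa SA)$. Since $d^\pi_{s_0}\le\kappa$ at non-absorbing states,
$$\langle d^\pi_{s_0},Z\rangle\le t+\kappa\sum_{s,a}(Z_{sa}-t)_+ .$$
We have $\mathbb Ee^{(Z_{sa}-t)_+/2}\le1+e^{-t}$. By independence and Markov's inequality, the sum is at most $2SAe^{-t}+2\log(1/\delta)$ with probability at least $1-\delta$. On that event,
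$$\Lambda(s_0)\le\log2+t+2+2\kappa\log(1/\delta)\le4\big(1+t+\kappa\log(1/\delta)\big).\qquad∎$$

## 8 Proofs of Main Results

Theorems 6 and 7 are proved in the appendices.

*Proof of Theorem 1.* Apply Lemma 10 to
$$f_{sa}(Q)=r(s,a)+\gamma\widehat P_{sa}\max_{a'}Q(\cdot,a').$$
These functions are independent and $\gamma$-Lipschitz, each has finitely many realizations, and their fixed point is $\widehat Q^\star$. Since $\widehat Q^\star(s,a)=r(s,a)+\gamma P_{sa}\widehat V^\star+\gamma\xi_{sa}$, the interval $I_{sa}(\widehat Q^\star)$ is the one in (2). Hence $U$ is uniform on the cube.

The right side of (3) is the $u_{sa}$-quantile of $f_{sa}(Q)$. If $Q\le Q'+c\mathbf 1$, then $f_{sa}(Q)\le f_{sa}(Q')+\gamma c$ for every realization, and quantiles inherit this inequality. So the right side of (3) is a monotone $\gamma$-contraction in $Q$ and has a unique fixed point $\Psi(u)$. It is also nondecreasing in $u$, and iterating it from zero shows that $\Psi$ is nondecreasing. Finally, (1) gives $\xi_{sa}=q_{sa}(\widehat V^\star,U_{sa})$, so $\widehat Q^\star=\Psi(U)$. ∎

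*Proof of Corollary 2.* If $\xi_{sa}>b_{sa}(\widehat V^\star)$, then
$$U_{sa}>F_{sa}(\widehat V^\star,\xi_{sa}-)\ge F_{sa}\big(\widehat V^\star,b_{sa}(\widehat V^\star)\big)\ge1-\delta_{sa}.$$
In the same way, a lower-tail violation implies $U_{sa}\le\delta_{sa}$. Part 1 now follows from Theorem 1.

For part 2, let
$$b(V,w)=\sqrt{2\,\mathrm{Var}_{P_{sa}}[V]\,w/n}+\mathrm{sp}(V)\,w/(3n).$$
Bernstein's inequality (Boucheron et al., 2013) says that, for fixed $V$, each of $\pm(\widehat P_{sa}-P_{sa})V$ exceeds $b(V,w)$ with probability at most $e^{-w}$. By the argument above, at a non-absorbing state $|\xi_{sa}|>b(\widehat V^\star,w)$ forces $W_{sa}\ge w$. Thus $|\xi_{sa}|\le b(\widehat V^\star,w)$ for all $w>W_{sa}$, and (4) follows by continuity. At absorbing states, $\xi_{sa}=0$.

For part 3, both functions are nondecreasing in $U$ by Theorem 1. Nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). ∎

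*Proof of Theorem 3.* Since $\widehat Q^\star\ge r+\gamma\widehat P\widehat V^{\widehat\pi}$, every state $s'$ satisfies
$$\sum_a\widehat\pi(a\mid s')\,\widehat g(s',a)\le\widehat V^\star(s')-\widehat V^{\widehat\pi}(s').\tag{12}$$
Hence $\omega\le\|\widehat V^\star-\widehat V^{\widehat\pi}\|_\infty$. Apply the first claim of Lemma 9 with $s_0=s$ and $\lambda=\Lambda(s)/n$, and multiply by $H$. ∎

*Proof of Theorem 4.* Combine Theorem 3, Lemma 11 and $\mathrm{sp}(\widehat V^\star)\le H$. ∎

*Proof of Theorem 5.* Take a possible $\widehat P$ with constant optimal gain, a pair $(s,a)$, and a possible empirical row $p$. The entries of $p-\widehat P_{sa}$ sum to zero, so
$$(p-\widehat P_{sa})\widehat V^\star_\gamma\to(p-\widehat P_{sa})\widehat h^\star\qquad\text{as }\gamma\uparrow1.$$
There are finitely many such choices. We can therefore fix a deterministic $\gamma<1$ for which the left side has the sign of its limit whenever that limit is nonzero. Let $U$ be the ranks for this $\gamma$. They are i.i.d. uniform by Theorem 1.

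By the choice of $\gamma$, the inequality $p\widehat h^\star<\widehat P_{sa}\widehat h^\star$ implies $p\widehat V_\gamma^\star<\widehat P_{sa}\widehat V_\gamma^\star$. Likewise, $p\widehat V_\gamma^\star\le\widehat P_{sa}\widehat V_\gamma^\star$ implies $p\widehat h^\star\le\widehat P_{sa}\widehat h^\star$. The interval in (2) is thus contained in the corresponding interval for $\widehat h^\star$, and (1) gives the first claim.

The proof of (4) used only that $U_{sa}$ lies in this interval, so (4) holds for $\widehat h^\star$. If $\widehat\pi$ is bias-optimal, letting $\gamma\uparrow1$ in (12) gives $\omega=0$ in the average-reward case. For every policy $\pi$ and initial state, $\langle d^\pi,W\rangle$ is a gain under rewards $W$, so it is at most $\Lambda_\infty$. Apply both claims of Lemma 9 at every $s_0$ with $\lambda=\Lambda_\infty/n$. ∎

## 9 Conclusion

Measured by ranks, the plug-in value function does not overfit its own Bellman equation, and different rows behave independently. This replaces leave-one-out estimates by an identity and gives optimal guarantees below $\log(SA/\delta)$ from a given initial state. Theorem 7 shows that other statistics of the learned policy need separate arguments. We do not know which of them, beyond the Bellman errors, obey a comparable law.

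## Appendix A. Proof of Theorem 6

We place in series several planted-action problems of the kind used by Azar et al. (2013) and Zurek and Chen (2026a).

### A.1 Construction

Let $m=\lfloor H/G\rfloor$, $\alpha=1/(2m)$ and $\eta=512\varepsilon/H\le1/2$. Let $k$ be the largest integer in $\{0,\dots,G\}$ with $2mA^k\le S-2$. It exists because $S\ge4m$. Put $K=A^{k+1}$.

The MDP has $m$ consecutive stages, an absorbing goal with reward one, and an absorbing sink. All other rewards are zero, and unused states are absorbing. Each stage is a complete $A$-ary tree of depth $k$, which has at most $2A^k$ states. At internal nodes, actions select children deterministically. The state $s_0$ is the first root.

At a leaf, every action stays put with probability $1-1/G$ and otherwise exits. An exit leads to the sink with probability $\alpha$. Otherwise it leads to the next root, or to the goal after the last stage. Call this MDP $\mathcal M_0$.

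Each stage has $K$ leaf-action pairs. For $\theta\in\{1,\dots,K\}^m$, form $\mathcal M_\theta$ by replacing $\alpha$ with $\alpha(1-\eta)$ at pair $\theta_j$ of each stage $j$. All these MDPs have visit bound $G$.

If $k=G$, then $\log K\ge G\log A$. Otherwise $2mK>S-2\ge S/2$, so $SG/H\le4K$ and $1+SAG/H\le1+4K^2\le K^5$. Since $K\ge2$, in both cases
$$1+\min\{G\log A,\ \log(1+SAG/H)\}\le7\log K.\tag{13}$$

### A.2 Near-Optimal Policies

Let $w_j$ be the probability that $\pi$, started at root $j$, exits that stage through pair $\theta_j$. Let $\bar w=\frac1m\sum_jw_j$. The time spent in a stage is independent of the exit pair and of the exit's outcome. Hence, in $\mathcal M_\theta$,
$$V^\pi(s_0)=H\,\mathbb E[\gamma^\tau]\prod_{j=1}^m(1-\alpha+\alpha\eta w_j),$$
where $\tau$ is the total duration of $m$ stages. Its law does not depend on $\pi$, and $\mathbb E\tau=m(k+G)\le2H$. By Jensen's inequality, $\mathbb E\gamma^\tau\ge\gamma^{2H}\ge1/16$.

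An optimal policy has $w_j=1$ for all $j$. Telescoping the product and using $(1-\alpha)^{m-1}\ge1/2$ gives
$$V^\star(s_0)-V^\pi(s_0)\ge\frac H{32}\,\alpha\eta\sum_j(1-w_j)=8\varepsilon(1-\bar w).$$
Thus every $\varepsilon$-optimal policy has $\bar w\ge7/8$.

### A.3 Change of Measure

Fix $\pi$ and draw $\theta$ uniformly. The $w_j$ are then independent, lie in $[0,1]$, and have mean $1/K$. By convexity, $\mathbb EK^{w_j}\le2-1/K\le K^{5/8}$. Markov's inequality, applied to $\bar w$ and to $K^{m\bar w}$, gives
$$\mathbb P(\bar w\ge7/8)\le\beta:=\min\{4/7,\ K^{-m/4}\}.$$

Let $\mathcal E_\theta$ be the event that the algorithm's output has $\bar w\ge7/8$ for $\theta$. Averaging over the output under $\mathcal M_0$ shows that some $\theta$ has $p_0:=\mathbb P_0(\mathcal E_\theta)\le\beta$. By assumption, $p_1:=\mathbb P_\theta(\mathcal E_\theta)\ge1-\delta$. The data processing inequality and $\delta\beta\le1/7$ give
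$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)+\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\ge(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac5{28}\log\frac9{28\delta\beta}\ge\frac1{14}\log\frac1{\delta\beta}.$$

The two MDPs differ in $m$ rows, so the left side equals
$$nm\,\frac{\alpha\eta}G\Big(\log\frac1{1-\eta}+\log\Big(1+\frac{\alpha\eta}{1-\alpha}\Big)\Big)\le\frac{3n\eta^2}{2G}.$$
Since $m\ge H/(2G)$, we conclude that
$$n\ge\frac H{21\eta^2}\Big(\frac{\log K}8+\frac GH\log\frac1\delta\Big).$$
Substituting $\eta=512\varepsilon/H$ and using (13) proves the theorem. ∎

## Appendix B. Proof of Theorem 7

We store the sample counts of one row in the binary digits of $\widehat V^\star(s_0)$, and let the rest of the MDP read those digits. Leakage through high-precision answers is familiar in adaptive data analysis (Dwork et al., 2015). The reading device is an iterated fold, related to the constructions of Melekopoglou and Condon (1994) and Telgarsky (2016). Here the device must itself survive being sampled.

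An increasing affine change of $r$ preserves optimal policies, so we may use arbitrary real rewards and rescale at the end. Set
$$m=100n,\quad k=\lceil\log_2(16n)\rceil,\quad R=km+4,\quad K=6km,\quad A=(100K)^3,\quad p=\frac1{n(100K)^2}.$$

### B.1 Gates

Start with $s_0$ and a zero-reward absorbing state $o$. Treat the value of $s_0$ as a variable $y\in[0,1]$. We add states that lead only to earlier states, and identify each with its value, a continuous function of $y$.

A *max gate* has a constant reward $c$, and its actions move deterministically to one of two earlier states $v,v'$, with both available. Its value is $c+\frac12\max\{v,v'\}$. When $v=v'$, we call it a *delay gate*.

To build a *mixing gate* on $v,v'$, first add delay gates with values $C+v/2$ and $v'/2$. Choose $C$ so that the first is larger throughout $[0,1]$. Then add a state with reward $-C/(2n)$, each of whose $A$ actions moves to the first delay gate with probability $p$ and to the second otherwise.

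Call this gate *exact* if the largest number of sampled moves to the first delay gate, over its $A$ actions, is one. An exact gate has empirical optimal value
$$\mathrm{mix}(v,v')=\frac14\Big(\frac1nv+\frac{n-1}nv'\Big).$$
We use $K$ mixing gates. The probability that any of them is not exact is at most $K\big(e^{-npA}+A(np)^2/2\big)\le0.01$. Assume from now on that all are exact.

Three mixing gates compute a multiple of a sum:
$$\mathrm{add}(v,v'):=\mathrm{mix}\big(\mathrm{mix}(0,v),\mathrm{mix}(v',0)\big)=\kappa(v+v'),\qquad\kappa=\frac{n-1}{16n^2}.$$

### B.2 Reading Digits

Let $\mathsf T(y)=1-|2y-1|$. Its iterates satisfy $\mathsf T^t(y)=2\,\mathrm{dist}(2^{t-1}y,\mathbb Z)$ for $t\ge1$. For $0\le t\le km$, we build states $u_t,v_t$ with
$$u_t-v_t=\lambda_t\big(\mathsf T^t(y)-\tfrac12\big),\qquad\lambda_t=2^{-R}(\kappa/4)^t.\tag{14}$$

A chain of $R$ delay gates leading to $s_0$ gives $u_0=2^{-R}y$. A delay gate on $o$ gives $v_0=2^{-R-1}$. Then let
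$$u_{t+1}=\mathrm{add}(u_t/2,v_t/2)+\lambda_{t+1}/2,\qquad v_{t+1}=\mathrm{add}(z_t,z_t),\quad z_t=\tfrac12\max\{u_t,v_t\},$$
where the constant is added to the reward of the last gate. Each step uses six mixing gates and $O(1)$ states.

We have $u_{t+1}-v_{t+1}=\lambda_{t+1}/2-\frac\kappa2|u_t-v_t|$. Since $\mathsf T(x)-\frac12=\frac12-2|x-\frac12|$, equation (14) follows by induction. The same induction shows that $0\le u_t,v_t\le2^{-R}$.

### B.3 Closing the Loop

Add states $x_1,\dots,x_m$, where $x_j$ has reward $2n2^{-kj}$. At $x_j$, action 1 moves to $u_{kj}$ and all other actions move to $v_{kj}$. At $s_0$, action 1 has reward zero and moves to a uniformly random $x_j$. All other actions at $s_0$ have reward $-1$ and move to $o$. In total, $S=\Theta(km)=O(n\log n)$ and $A=O(S^3)$.

Let $N_j$ count the samples from $(s_0,1)$ that equal $x_j$, and let $y_0=\sum_jN_j2^{-kj}\le1/16$. The empirical Bellman equation at $s_0$ reads
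$$y=y_0+\frac14\sum_j\frac{N_j}n\max\{u_{kj}(y),v_{kj}(y)\}.$$
The right side maps $[y_0,y_0+2^{-R}]\subset[0,1]$ continuously into itself, so it has a fixed point $y$ there. This $y$ and the values constructed from it solve all the empirical Bellman equations. They therefore equal $\widehat V^\star$, and action 1 is strictly optimal at $s_0$.

Modulo integers, $2^{kj-1}y=N_j/2+e_j$, where $0\le e_j\le n2^{-k-1}+2^{km-1-R}\le1/16$. Thus $\mathsf T^{kj}(y)\le1/8$ if $N_j$ is even, and $\mathsf T^{kj}(y)\ge7/8$ if $N_j$ is odd. By (14), every empirically optimal policy takes action 1 at $x_j$ exactly when $N_j$ is odd.

Let $r'(x_j,1)=1$ for all $j$, and let $r'$ vanish elsewhere. At most $n$ counts are odd, and returning from any $x_j$ to $s_0$ takes at least $R$ steps. Hence
$$V_{r'}^{\widehat\pi}(s_0)\le\tfrac12\big(0.01+2^{1-R}\big).$$

The expected fraction of the $n$ samples that coincide with another sample is at most $n/m=0.01$. By Markov's inequality, this fraction is at most $1/5$ with probability at least $0.95$. Each remaining sample lands on a state with $N_j=1$, so on this event $\widehat V_{r'}^{\widehat\pi}(s_0)\ge2/5$. The two good events hold together with probability at least $0.94$, and on their intersection the difference exceeds $1/3$. ∎
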